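\documentclass[12pt]{article}
\usepackage[margin=25.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Bc}{\mathbf{B}_{\mathrm{c}}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Hm}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\Lm}{\mathbf{L}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\WC}{\mathbf{W}_{\mathrm{C}}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\La}{\mathbf{\Lambda}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\x}{\mathbf{x}}
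\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}

\begin{document}

\title{A short proof of the energy scaling laws\\ for target control of undirected networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steering selected nodes of a network takes energy, and the amount depends on the time allowed.
Duan, Li, Meng and Wang determined this dependence for a fixed undirected network with discrete-time linear dynamics starting at the origin, and for an output controllable target set whose size is the dimension of the controllable space.
They found that the lower and upper bounds of the minimum energy each approach a constant, decay as the inverse of the control time, or decay exponentially.
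Here we derive all six cases from one inequality: on the controllable space, the Gramian lies between constant multiples of the Gramian obtained by giving each mode its own input.
The inequality follows by induction, since the two Gramians obey the same recursion.
One passage to the limit then gives the limiting constants exactly, for any number of driver nodes, and we correct the closed formula for one driver node.
The same inequality also gives the orders of both bounds for smaller output controllable target sets.
\end{abstract}

\section{Introduction}

Controllability tells whether a network can be steered \cite{Kalman63,Liu2011}, and the minimum input energy tells at what price \cite{Yan2012,Pasqualetti2014,Duan2019PRE}.
Often only some of the nodes matter.
This task, called target control, was studied in Ref.~\cite{Gao2014}, and its energy cost in Ref.~\cite{Klickstein2017}.
In Ref.~\cite{Duan2019}, Duan, Li, Meng and Wang considered undirected networks in discrete time that need not be fully controllable.
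Their main result, Table~1 of that paper, describes how the lower and upper bounds of the minimum energy scale with the control time.
See Refs.~\cite{Chen2021,Meng2023} for later work on energy scaling.

The derivation in Ref.~\cite{Duan2019} approximates the extreme eigenvalues of the Gramian by traces of its powers.
It treats the inverse Gramian by estimating a determinant and its cofactors, separately for each type of spectrum.
A more systematic route is known in continuous time.
In Ref.~\cite{Umezu2026}, Umezu and Sato rescale the stable, marginal and unstable modes by three different rules and compute the limit of the rescaled Gramian block by block.
To extract scaling laws in this way, one must also show that the three limiting diagonal blocks are nonsingular.
The limit of the inverse Gramian in continuous time appears there and in Ref.~\cite{Belabbas2025}, and our Lemma~\ref{lem:limit} is a discrete-time counterpart of those results.
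In discrete time, Ref.~\cite{Iskakov2026} gives spectral expansions of the Gramian and its inverse, under a nonresonance condition that excludes the eigenvalues $\pm1$.

Here, we prove the result of Ref.~\cite{Duan2019}, in its own setting, by comparing the Gramian with a diagonal matrix.
The comparison needs no entry of the Gramian, no determinant and no rescaling, and it does not distinguish types of modes or numbers of driver nodes.
The three regimes arise only at the end, from a scalar geometric sum.
The device behind it, cutting time into windows on which the system is controllable, is classical.
It underlies Kalman's uniform controllability \cite{Kalman60} and is used in system identification, for instance to bound traces in Ref.~\cite[proof of Lemma~C.3]{Simchowitz2019}.
Our contribution is to observe that applying it to two Gramians at once yields all the scaling laws.

\section{Results}

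As in Ref.~\cite{Duan2019}, the network has $n$ nodes and evolves by
\begin{equation}\label{sys}
\x(\tau+1)=\A\x(\tau)+\B\uu(\tau),\qquad \y(\tau)=\C\x(\tau),\qquad \x(0)=\zero,
\end{equation}
where $\A=\A^{\T}\in\R^{n\times n}$.
The columns of $\B\in\R^{n\times m}$ mark the $m$ driver nodes, although any $\B\neq\zero$ is allowed below.
The controllable space is the column space of $\mathcal{C}=[\B,\A\B,\dots,\A^{n-1}\B]$, and $r$ denotes its dimension.
The matrix $\C$ consists of $r$ rows of the identity matrix and selects the target nodes.
We assume output controllability, that is, $\rank(\C\mathcal{C})=r$.

The controllable space is invariant under the symmetric matrix $\A$.
It therefore has an orthonormal basis of eigenvectors $\vv_1,\dots,\vv_r$, which we order so that the eigenvalues satisfy $|\lambda_1|\le\dots\le|\lambda_r|$.
These eigenvalues are the $\lambda_{\mathrm{c}i}$ of Ref.~\cite{Duan2019}.
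Put
\[
\V=[\vv_1,\dots,\vv_r],\qquad \La=\diag(\lambda_1,\dots,\lambda_r),\qquad \Bc=\V^{\T}\B,\qquad \Sm=\C\V .
\]
Since $\B=\V\Bc$, we have $\A^\tau\B=\V\La^\tau\Bc$.
Thus $\rank\mathcal{C}=r$ says that $(\La,\Bc)$ is controllable, and $\rank(\C\mathcal{C})=r$ says that $\Sm$ is invertible.
For control time $\tau_f$, the Gramian of the targets is
\begin{equation}\label{gram}
\WC=\sum_{\tau=0}^{\tau_f-1}\C\A^\tau\B\B^{\T}\A^\tau\C^{\T}=\Sm\W_{\tau_f}\Sm^{\T},
\qquad\text{where}\quad
\W_t=\sum_{\tau=0}^{t-1}\La^\tau\Bc\Bc^{\T}\La^\tau .
\end{equation}
By the Cayley--Hamilton theorem, $[\Bc,\La\Bc,\dots,\La^{r-1}\Bc]$ already has rank $r$, so $\W_t$ is positive definite for $t\ge r$.
We take $\tau_f\ge r$ throughout.

The least energy $\sum_{\tau<\tau_f}\|\uu(\tau)\|^2$ needed to reach $\y(\tau_f)=\y_f$ is $\y_f^{\T}\WC^{-1}\y_f$ (see Appendix~\ref{app:opt}).
Its minimum and maximum over unit vectors $\y_f$ are the lower and upper bounds
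\begin{equation}\label{bounds}
\underline{E}=\frac{1}{\|\WC\|},\qquad \overline{E}=\|\WC^{-1}\|,
\end{equation}
where $\|\cdot\|$ is the spectral norm.
Both are governed by the geometric sum
\[
g_t(\lambda)=1+\lambda^2+\dots+\lambda^{2t-2}.
\]
To describe the limiting constants, let $s$ be the number of indices with $|\lambda_i|<1$, write $\Bc\Bc^{\T}=(q_{ij})$, and define the $s\times s$ matrix
\[
\M(i,j)=\frac{q_{ij}}{1-\lambda_i\lambda_j},\qquad 1\le i,j\le s .
\]

\begin{theorem}\label{thm}
Let $\A$ be symmetric, and let system \eqref{sys} be output controllable with $r=\rank\mathcal{C}\ge1$ target nodes and any number $m$ of inputs.
\begin{enumerate}
\item[(i)] There are constants $c_1,c_2>0$, depending only on $\A,\B,\C$, such that for all $\tau_f\ge r$
\[
\frac{c_1}{g_{\tau_f}(\lambda_r)}\le\underline{E}\le\frac{c_2}{g_{\tau_f}(\lambda_r)},
\qquad
\frac{c_1}{g_{\tau_f}(\lambda_1)}\le\overline{E}\le\frac{c_2}{g_{\tau_f}(\lambda_1)} .
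\]
\item[(ii)] Let $\tau_f\to\infty$. If $|\lambda_r|<1$, then $\WC\to\X=\Sm\M\Sm^{\T}$ and $\underline{E}\to1/\|\X\|$.
If $|\lambda_1|<1$, then $\M$ is invertible,
\[
\WC^{-1}\to\Y=(\Sm^{-1})^{\T}\begin{bmatrix}\M^{-1}&\zero\\ \zero&\zero\end{bmatrix}\Sm^{-1},
\]
and $\overline{E}\to\|\Y\|$. Both limiting energies are finite and positive.
\item[(iii)] If $|\lambda_1|<1$ and $m=1$, with $\Bc=(p_1,\dots,p_r)^{\T}$, then
\begin{equation}\label{cauchy}
\M^{-1}(i,j)=\frac{\omega_i\omega_j}{p_ip_j(1-\lambda_i\lambda_j)},
\qquad
\omega_i=\frac{\prod_{l\le s}(1-\lambda_i\lambda_l)}{\prod_{l\le s,\,l\ne i}(\lambda_i-\lambda_l)} .
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:scaling}.
For $|\lambda|=1$ we have $g_t(\lambda)=t$, and for $|\lambda|>1$ we have $1\le g_t(\lambda)/\lambda^{2t-2}\le1/(1-\lambda^{-2})$.
The theorem therefore gives table~\ref{table1}, which lists the six cases of Table~1 in Ref.~\cite{Duan2019}.
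The fully controllable network, Table~2 there, is the special case $r=n$.
If moreover $\B=\I$, then $\WC$ has eigenvalues $g_{\tau_f}(\lambda_i)$, so that $c_1=c_2=1$ is admissible and the two constants are $1-\lambda_n^2$ and $1-\lambda_1^2$.

\begin{table}[ht]
\centering
\caption{Scaling of the two energy bounds under the assumptions of Theorem~\ref{thm}, for any number of driver nodes.
The sign $\asymp$ means that the ratio of the two sides stays between positive constants for all $\tau_f\ge r$.}
\label{table1}
\medskip
\begin{tabular}{lccc}
\toprule
 & $|\lambda|<1$ & $|\lambda|=1$ & $|\lambda|>1$\\
\midrule
Lower bound $\underline{E}$, with $\lambda=\lambda_r$ & $\to1/\|\X\|$ & $\asymp\tau_f^{-1}$ & $\asymp\lambda_r^{2-2\tau_f}$\\[4pt]
Upper bound $\overline{E}$, with $\lambda=\lambda_1$ & $\to\|\Y\|$ & $\asymp\tau_f^{-1}$ & $\asymp\lambda_1^{2-2\tau_f}$\\
\bottomrule
\end{tabular}
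\end{table}

Ref.~\cite{Duan2019} writes $\sim$ where we write $\asymp$.
That sign has to be read as an order of magnitude, because the ratio need not converge.
For example, join node $1$ to nodes $2$ and $3$ by links of weight one, drive node $1$, and take nodes $1,2$ as targets.
Then $r=2$ and $\lambda_1^2=\lambda_2^2=2$.
In terms of the coordinate vectors, $\A^{2k}\B=2^k\e_1$ and $\A^{2k+1}\B=2^k(\e_2+\e_3)$, so
\[
\WC=\tfrac13\diag\big(4^{\lceil\tau_f/2\rceil}-1,\;4^{\lfloor\tau_f/2\rfloor}-1\big).
\]
Hence $2^{\tau_f}\overline{E}$ tends to $3$ along even times and to $6$ along odd times.

The constants in table~\ref{table1} are exact, whereas Ref.~\cite{Duan2019} reports approximations.
Following Ref.~\cite{Lam2011}, it replaces the norm in Eq.~\eqref{bounds} by
\[
F(\Z)=\sqrt{\frac{\alpha}{n}+\sqrt{\frac{n-1}{n}\Big(\beta-\frac{\alpha^2}{n}\Big)}},
\qquad \alpha=\trace(\Z^2),\quad\beta=\trace(\Z^4).
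\]
This form of the result follows as well.
On positive semidefinite $r\times r$ matrices, $F$ is continuous and satisfies (see Appendix~\ref{app:target})
\begin{equation}\label{trace}
\|\Z\|\le F(\Z)\le r^{1/4}\|\Z\| .
\end{equation}
So the approximations obey table~\ref{table1} too, with constants $1/F(\X)$ and $F(\Y)$.
Writing out $\alpha$ and $\beta$ for $\X$ gives Eqs.~(35), (36), (39) and (40) of Ref.~\cite{Duan2019}.
Doing so for $\Y$, by means of Eq.~\eqref{cauchy}, gives the corrected form of its Eqs.~(37) and (38).
A correction is needed because the off-diagonal entries of $\M^{-1}$ printed there have the wrong sign already for $n=r=s=2$.

Finally, the method also covers fewer than $r$ targets.
The relevant eigenvalues then depend on which modes are visible at the target nodes.

\begin{proposition}\label{prop}
Let $\A$ be symmetric, and let $\C$ select $d$ nodes, where $1\le d\le r$ and $\rank(\C\mathcal{C})=d$.
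Let $k$ be the largest index with $\C\vv_k\neq\zero$, and let $\ell$ be the largest index such that $\C\vv_\ell,\dots,\C\vv_r$ span $\R^d$.
Then $\underline{E}\asymp1/g_{\tau_f}(\lambda_k)$ and $\overline{E}\asymp1/g_{\tau_f}(\lambda_\ell)$ for $\tau_f\ge r$.
\end{proposition}

\section*{Discussion}

The proof explains why the number of driver nodes is absent from the scaling laws.
The drivers determine the controllable space.
Within it, a window of $r$ steps acts, up to a constant factor, like an independent input on every mode, and joining windows does not change that factor.
The factor does depend on the network and on the drivers, and we claim no bound that is uniform in $n$.
Our statements concern the dependence on time, not the numerical comparisons between particular networks in Ref.~\cite{Duan2019}.

The comparison itself, Lemma~\ref{lem:compare} below, makes no use of symmetry.
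For any controllable pair $(\A,\B)$, the same induction compares the Gramian with $\sum_{\tau<t}\A^\tau(\A^{\T})^\tau$ for $t\ge n$.
For controllable directed networks, the question is thereby reduced to the growth of a matrix that does not involve $\B$.

\appendix

\section{Optimal control energy}\label{app:opt}

We recall the standard least-squares argument.
Stack $\uu(0),\dots,\uu(\tau_f-1)$ into one vector $\uu$.
Then $\y(\tau_f)=\K\uu$, where $\K=[\C\A^{\tau_f-1}\B,\dots,\C\A\B,\C\B]$ and $\K\K^{\T}=\WC$.
When $\WC$ is invertible, $\uu^*=\K^{\T}\WC^{-1}\y_f$ solves $\K\uu=\y_f$ and is orthogonal to the kernel of $\K$.
It is therefore the shortest solution, and $\|\uu^*\|^2=\y_f^{\T}\WC^{-1}\y_f$.
This is the normalization of Eqs.~(7)--(9) in Ref.~\cite{Duan2019}; a factor $\frac12$ in the definition of the energy would halve both bounds.

\section{Energy scaling}\label{app:scaling}

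For symmetric matrices, $\Z\preceq\Z'$ means that $\Z'-\Z$ is positive semidefinite.
This order is preserved by sums and congruences, and it is reversed by inversion of positive definite matrices.

\subsection{Energy scaling for the controllable part}

\subsubsection{Any number of driver nodes}

If each mode had its own input, that is, if $\Bc$ were the identity, the Gramian would be
\[
\G_t=\sum_{\tau=0}^{t-1}\La^{2\tau}=\diag\big(g_t(\lambda_1),\dots,g_t(\lambda_r)\big).
\]

\begin{lemma}\label{lem:compare}
There are constants $a,b>0$ such that $a\,\G_t\preceq\W_t\preceq b\,\G_t$ for all $t\ge r$.
\end{lemma}

\begin{proof}
Both matrices are positive definite for $t\ge r$, so we can choose $a,b>0$ that work for the finitely many times $r\le t<2r$.
For $t\ge2r$,
\[
\W_t=\W_r+\La^r\W_{t-r}\La^r
\qquad\text{and}\qquad
\G_t=\G_r+\La^r\G_{t-r}\La^r .
\]
Hence the inequalities at times $r$ and $t-r$ give those at time $t$, with the same $a$ and $b$.
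\end{proof}

This lemma is all that the scaling laws require.
The next one identifies the limiting constant of the upper bound.

\begin{lemma}\label{lem:limit}
If $s\ge1$, then $\M$ is invertible and $\W_t^{-1}\to\diag(\M^{-1},\zero)$ as $t\to\infty$.
\end{lemma}

\begin{proof}
Since $\W_t$ increases with $t$, the matrices $\Lm_t=\W_t^{-1}$ decrease to a positive semidefinite limit $\Lm$.
By Lemma~\ref{lem:compare}, $\Lm_t\preceq a^{-1}\G_t^{-1}\preceq a^{-1}\I$.
For $i>s$ we have $g_t(\lambda_i)\to\infty$, so $\Lm(i,i)=0$, and thus the $i$th row and column of $\Lm$ vanish.
That is, $\Lm=\J^{\T}\N\J$ for an $s\times s$ matrix $\N$, where $\J=[\I_s,\zero]\in\R^{s\times r}$.

Put $\Hm_\tau=\La^\tau\Bc$.
The first $s$ rows of the identity $\W_t\Lm_t=\I$ read
\[
\J=\sum_{\tau=0}^{t-1}(\J\Hm_\tau)(\Hm_\tau^{\T}\Lm_t).
\]
The first factor has norm at most $|\lambda_s|^\tau\|\Bc\|$, which is summable in $\tau$.
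The second has norm at most $a^{-1/2}$, because $\Lm_t\Hm_\tau\Hm_\tau^{\T}\Lm_t\preceq\Lm_t\W_t\Lm_t=\Lm_t$ for $\tau<t$.
Dominated convergence gives
\[
\J=\sum_{\tau=0}^{\infty}\J\Hm_\tau\Hm_\tau^{\T}\J^{\T}\N\J=\M\N\J,
\]
since $\J\Hm_\tau\Hm_\tau^{\T}\J^{\T}$ has entries $q_{ij}(\lambda_i\lambda_j)^\tau$.
Therefore $\M\N=\I_s$.
\end{proof}

\subsubsection{One driver node}\label{app:one}

For $m=1$ we have $q_{ij}=p_ip_j$, and Eq.~\eqref{cauchy} is a form of the classical inverse of a Cauchy matrix.
We include the usual verification by interpolation (cf.\ Ref.~\cite{Schechter1959}).
The matrix $[\Bc,\dots,\La^{r-1}\Bc]$ is invertible and has rows $p_i(1,\lambda_i,\dots,\lambda_i^{r-1})$, so the $p_i$ are nonzero and the $\lambda_i$ are distinct.
With all indices in $\{1,\dots,s\}$, Lagrange interpolation at $\lambda_1,\dots,\lambda_s$ gives
\[
\prod_{l\ne j}(1-\lambda_lz)=\sum_{k}\frac{\omega_k}{1-\lambda_k\lambda_j}\prod_{l\ne k}(z-\lambda_l).
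\]
Replacing $z$ by $1/z$ and multiplying by $z^{s-1}$ interchanges the factors $1-\lambda_lz$ and $z-\lambda_l$.
Evaluate the resulting polynomial identity at $z=\lambda_i$ and divide by $\prod_l(1-\lambda_i\lambda_l)$ to get
\[
\frac{\delta_{ij}}{\omega_j}=\sum_k\frac{\omega_k}{(1-\lambda_i\lambda_k)(1-\lambda_k\lambda_j)} .
\]
After multiplication by $p_i\omega_j/p_j$, this says that $\M$ times the matrix in Eq.~\eqref{cauchy} is the identity.

\subsection{Energy scaling for the target nodes}\label{app:target}

\begin{proof}[Proof of Theorem~\ref{thm}]
Write $t=\tau_f$.
Since $g_t(\lambda)$ is nondecreasing in $|\lambda|$, Lemma~\ref{lem:compare} gives
\[
a\,g_t(\lambda_r)\le\|\W_t\|\le b\,g_t(\lambda_r),
\qquad
\frac{1}{b\,g_t(\lambda_1)}\le\|\W_t^{-1}\|\le\frac{1}{a\,g_t(\lambda_1)} .
\]
Now $\WC=\Sm\W_t\Sm^{\T}$ and $\WC^{-1}=(\Sm^{-1})^{\T}\W_t^{-1}\Sm^{-1}$, where $\Sm$ does not depend on $t$.
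Thus (i) holds with $c_1=1/(b\|\Sm\|^2)$ and $c_2=\|\Sm^{-1}\|^2/a$.

If $|\lambda_r|<1$, then $s=r$ and $\W_t(i,j)=q_{ij}\sum_{\tau<t}(\lambda_i\lambda_j)^\tau\to\M(i,j)$, which gives the first limit in (ii).
The second follows from Lemma~\ref{lem:limit}.
The limiting energies are finite and positive by (i).
Part (iii) was proved in Appendix~\ref{app:one}.
\end{proof}

It remains to justify the two supplementary statements, neither of which was used above.

\begin{proof}[Proof of Eq.~\eqref{trace}]
The left inequality is the trace bound of Wolkowicz and Styan \cite{Wolkowicz1980}.
Let $\z\in\R^n$ list the eigenvalues of $\Z^2$, largest first and padded with zeros, and let $\mathbf{1}$ be the all-ones vector.
By the Cauchy--Schwarz inequality,
\[
\|\Z\|^2-\frac{\alpha}{n}=\Big(\e_1-\frac1n\mathbf{1}\Big)^{\T}\Big(\z-\frac{\alpha}{n}\mathbf{1}\Big)\le\sqrt{\frac{n-1}{n}}\sqrt{\beta-\frac{\alpha^2}{n}} .
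\]
For the right inequality, Cauchy--Schwarz in $\R^2$ gives
\[
F(\Z)^2=\sqrt{\frac1n}\,\frac{\alpha}{\sqrt n}+\sqrt{\frac{n-1}{n}}\sqrt{\beta-\frac{\alpha^2}{n}}\le\sqrt{\beta}\le\sqrt r\,\|\Z\|^2 .
\]
Both steps remain valid if $F$ is defined with $r$ in place of $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Eq.~\eqref{gram} still holds, and $\Sm$ is now a $d\times r$ matrix of rank $d$.
Hence $k$ and $\ell$ exist, $\WC$ is invertible, and Eq.~\eqref{bounds} applies.
Let $\y\in\R^d$ be a unit vector and write $t=\tau_f$.
By Lemma~\ref{lem:compare}, $\y^{\T}\WC\y$ lies between $a\,\phi(\y)$ and $b\,\phi(\y)$, where
\[
\phi(\y)=\sum_{i=1}^r g_t(\lambda_i)(\y^{\T}\C\vv_i)^2,
\qquad\text{and}\qquad
\sum_{i=1}^r(\y^{\T}\C\vv_i)^2\le\|\C^{\T}\y\|^2=1 .
\]
The terms with $i>k$ vanish, so $\|\C\vv_k\|^2g_t(\lambda_k)\le\max\phi\le g_t(\lambda_k)$.
By the spanning condition, $\gamma=\min_{\|\y\|=1}\sum_{i\ge\ell}(\y^{\T}\C\vv_i)^2$ is positive, and $\min\phi\ge\gamma\,g_t(\lambda_\ell)$.
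Since $\ell$ is maximal, some unit vector is orthogonal to every $\C\vv_i$ with $i>\ell$, and so $\min\phi\le g_t(\lambda_\ell)$.
Finally, $1/\underline{E}$ and $1/\overline{E}$ are the maximum and minimum of $\y^{\T}\WC\y$ over unit vectors.
\end{proof}

\end{document}
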